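# A Monotone Indexed Type with No Positive Equivalent

Claude

*Autonomous unpublished manuscript*

**Abstract.** The core language Tores of Jacob-Rao, Pientka and Thibodeau admits Mendler-style indexed recursive types without a positivity condition. We show that this increases its expressive power. Over natural number indices, we construct a closed recursive type whose defining operator is provably monotone. Tores proves this type equivalent to no closed type whose (co)recursive binders are positive, even if stratified types are allowed. Thus the elimination of non-positive fixed points due to Gurevich, Shelah and Kreutzer has no counterpart in this constructive setting. The proof rests on a classical result of independent interest: there is a monotone Boolean combination of analytic sets that is defined by no countable positive game with a Δ⁰₃ winning condition. In particular, Lyndon's positivity theorem fails for least fixed-point logic over the natural numbers, even with arbitrary relations as parameters.

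## 1 Introduction

Proof assistants usually require the variable of an inductive definition to occur positively. Mendler's recursion scheme makes this requirement unnecessary for termination. Jacob-Rao, Pientka and Thibodeau (2018) exploit this in Tores, a core language for metatheoretic proofs. It combines unrestricted indexed (co)recursive types with stratified types, which are defined by recursion on an index. This raises a basic question about the design. Can more be defined without positivity, or can every type be rewritten in positive form?

In three neighbouring settings, rewriting is possible.

- With impredicative polymorphism, the positive type μX.∃Y.(Y→X)×F(Y) supports Mendler's rules for any F (Matthes 1998; Uustalu and Vene 1999).
- In intuitionistic propositional logic, every monotone formula has a least fixed point that is definable without recursion (Ruitenburg 1984).
- In classical first-order logic, monotone and even inflationary fixed points reduce to positive ones. Gurevich and Shelah (1986) proved this for finite structures, and Kreutzer (2004) for all structures.

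Tores is monomorphic, first-order and constructive, so none of these results applies.

Our contribution is to show that rewriting is impossible in Tores over natural number indices. We construct an operator F, with a term witnessing its monotonicity, such that **no closed positive type is provably equivalent to (μX.F) 0** (Theorem 21). The competing type may interleave recursive, corecursive and stratified types freely, and its positivity need not be strict. The equivalence may use all of Tores and need not satisfy any equations. It follows that no closed positive family satisfies the rules of μX.F.

The proof has two parts. Section 3 uses forcing to show that a certain monotone property 𝒰 of sets of numbers has no positive definition by a game. Classically this is no obstacle to defining fixed points built from 𝒰, since stage comparison supplies the missing negative information. Sections 4 and 5 show that constructively it is an obstacle: from a positive equivalent of (μX.F) 0 we extract a positive game for 𝒰. The metatheory is ZFC.

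## 2 Positive Types in Tores

### 2.1 Types and Rules

We use Tores with the index terms M ::= 0 | suc M | u. Its types are

T ::= 1 | T×T′ | T+T′ | (ū); T→T′ | Σu.T | M=M′ | T M | Λu.T | X | μX.T | νX.T | Rec(0 ↦ T₀ | suc u, X ↦ Tₛ).

The function type binds the index variables ū in both T and T′. We omit kind annotations, and contract index redexes when substituting for a type variable. For families of the same kind, T ⊆ T′ abbreviates (ū); T ū → T′ ū. We write μF for μX.F(X), and similarly νF.

The rules for (co)recursive types are as follows.

- F(μF) ⊆ μF and νF ⊆ F(νF) are inhabited, by `in` and `out`.
- If f : X ⊆ T gives t : F(X) ⊆ T, then `rec f. t` : μF ⊆ T.
- If f : T ⊆ X gives t : T ⊆ F(X), then `corec f. t` : T ⊆ νF.

Here X is fresh. The abstracted indices are not free in F, as in the appendix of Jacob-Rao et al. (2018).

A stratified type R folds and unfolds between R 0 and T₀, and between R (suc M) and Tₛ[M/u, R M/X]. The remaining rules are those of intuitionistic first-order logic with equality, induction, and injectivity and disjointness of the constructors. Closed types T and T′ are *provably equivalent* if both T→T′ and T′→T are inhabited.

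### 2.2 Positivity

The *unfolding* of a type is obtained by expanding index binders into ℕ-indexed families, and each stratified type at a numeral by its defining equations. It is a countable well-founded tree.

**Definition 1 (Positive type).** A type is *positive* if, in its unfolding, each occurrence of a variable bound by μ or ν lies in the domain of an even number of function types below its binder.

There is no condition on free variables or on variables bound by Rec. In particular, stratified definitions in the style of reducibility are allowed.

## 3 A Monotone Property with No Positive Game

### 3.1 The Property

Let I = {0,1} × ℚ^{<ω}, identified with ℕ by a primitive recursive bijection. A set S ⊆ I determines two closed subsets of ℚ^ω:

P_S = { x : (0, x↾n) ∈ S for all n },  N_S = { y : (1, y↾n) ∉ S for all n }.

Write x ∼ y if x(t) − y(t) tends to 0.

**Definition 2.** 𝒰 = { S ⊆ I : for every y ∈ N_S there is x ∈ P_S with x ≁ y }.

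**Lemma 3.** *Provably in ACA₀, the property 𝒰 is preserved by enlarging S, and is a Boolean combination of four Σ¹₁ conditions.*

*Proof.* Enlarging S enlarges P_S and shrinks N_S. Since ∼ is an equivalence relation, S ∈ 𝒰 exactly when one of the following holds:

- N_S is empty;
- P_S has two inequivalent elements;
- P_S is nonempty, and none of its elements is equivalent to an element of N_S. ∎

**Definition 4 (Positive game).** A *positive game* G is a countable tree of finite sequences, called *histories*. Each inner node belongs to one of two players, Eve and Adam. Each leaf is labelled by ⊤, ⊥ or an element of I. A boldface Δ⁰₃ set of infinite branches is won by Eve, and the other infinite branches are won by Adam.

In G(S), Eve wins the leaves labelled ⊤ or i ∈ S, and Adam wins the other leaves. The game *defines* the collection of those S for which Eve has a winning strategy.

We prove that no positive game defines 𝒰. Until Theorem 8, suppose that G does. The plan is to play Eve's winning strategy on an input in 𝒰 against Adam's winning strategy on an input outside 𝒰. Such a play must end at a leaf on which the inputs differ. We avoid this by revising one input at a time during the play.

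We use the Hausdorff–Kuratowski theorem (Kechris 1995, 22.27). It gives an ordinal θ < ω₁ and Σ⁰₂ sets H_ξ of branches, for ξ ≤ θ, with H_θ containing all branches. The winner of a branch depends only on its *index*, the least ξ for which it belongs to H_ξ. Assign each ξ ≤ θ to a player accordingly.

Choose sets D_ξ of histories such that H_ξ consists of the branches with finitely many prefixes in D_ξ, taking D_θ = ∅. To obtain D_ξ, write H_ξ as the union of the branch sets of increasing trees T_k. Put h in D_ξ when the least k with h ∈ T_k is undefined or exceeds that of the predecessor of h.

### 3.2 Generic Inputs

Put κ_ξ = ω₁·(1+ξ), so that κ_{ξ+1} = κ_ξ + ω₁. A *stack* is a nonempty finite sequence of ordinals. Its last entry is its *top*, and its length is its *height*. Eve's stacks are strictly decreasing and bounded by κ_{θ+1}. Adam's stacks have arbitrary countable entries.

There are two kinds of step between stacks of a player.

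- A *push* appends an entry.
- A *pop to m*, where m ≥ 1 is at most the height, keeps the first m entries. For Adam it must also strictly decrease the m-th entry.

A step ending at height m may *read* any rational in J_m = (1/(m+1), 1/m].

**Lemma 5.** *The rationals read along an infinite run of Adam's stacks tend to 0. Those read along an infinite run of Eve's stacks do not.*

*Proof.* The rationals tend to 0 exactly when the heights tend to infinity. For Eve, this would make each entry eventually constant, giving an infinite descending sequence. For Adam, a finite limit inferior m would mean that, from some time on, the m-th entry changes only by decreasing, and does so infinitely often. ∎

Each player has a forcing, ordered by extension. A condition is a pair p = (u, λ). Here u ∈ ℚ^{<ω}, and λ labels a finite subtree of ℚ^{<ω} with that player's stacks. The root has label (κ_{θ+1}) for Eve and (0) for Adam. The label of s⌢r must arise from that of s by a step reading r.

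A generic filter yields a sequence z ∈ ℚ^ω and a tree C, the unions of the u and of the domains of the λ. In the respective extensions, define

S_E = { (0,s) : s ⊑ z } ∪ { (1,s) : z↾|s| − s ∉ C },

S_A = { (0,s) : s − z↾|s| ∈ C } ∪ { (1,s) : s ⋢ z }.

For S_E we have P = {z} and N = z − [C]. For S_A we have P = z + [C] and N = {z}. Lemma 5 therefore gives S_E ∈ 𝒰 and S_A ∉ 𝒰.

By Lemma 3, the statement "Adam has no winning strategy for any S ∈ 𝒰, and Eve has none for any S ∉ 𝒰" is Π¹₂ in a code for G. By Shoenfield absoluteness it holds in both extensions. By Borel determinacy, each player therefore has a name σ for a winning strategy on that player's generic input.

The branches lost by a given player form an analytic set. From its Borel code, take a tree Z of pairs (h,b), with b ∈ ℕ^{|h|}, that projects onto this set, also in the extension. The pairs with h consistent with σ are forced to form a well-founded tree. Let ρ name its rank function, and fix an enumeration b₀, b₁, … of ℕ^{<ω}.

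A condition *secures* a history h if it forces h to be consistent with σ, and decides ρ(h↾|b_j|, b_j) whenever j < |h| and this pair is defined and in Z. We use two facts.

**(S1)** A condition forcing h to be consistent with σ has an extension securing h. This holds because only finitely many ordinals need to be decided.

**(S2)** If a sequence of conditions of one player, each extending the last, secures arbitrarily long prefixes of a branch π, then that player wins π. Otherwise some (π,b) is a branch of Z. The ordinals decided for its prefixes then form an infinite descending sequence.

### 3.3 The Lower Bound

A *configuration* is a triple (p_E, p_A, h) such that:

- both conditions secure h;
- their sequences u_E and u_A have the same length;
- the difference d = u_E − u_A lies in both labelled trees.

The *stacks* of the configuration are the two labels of d. They have the same height, which is determined by d. The *trace* of the configuration is (u_E, u_A, h). There are countably many traces.

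Given steps for both stacks ending at the same height m, we can *perform* them. Choose r ∈ J_m with d⌢r in neither tree, label this node in both trees, and extend u_E and u_A so that their difference is d⌢r. This also works when one of the two sequences is already longer than d, since the next entry of the other is free.

A configuration c′ *continues* c if its conditions and history extend those of c, and every node d′↾t with |d| < t ≤ |d′| has greater height than d. This relation is transitive. It implies that the stacks of c are initial segments of those of c′.

If two continuations of c have the same trace, we may combine Eve's condition from one with Adam's from the other. The result again continues c.

**Lemma 6 (Advancing the play).** *A configuration whose Eve top is at least κ₀ has a continuation with a longer history.*

*Proof.* First, h is not a leaf. A constant leaf cannot be consistent with winning strategies for both players. If the label is i ∈ I, then p_E forces i ∈ S_E and p_A forces i ∉ S_A. There are two cases.

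- If i = (0,s), the first statement gives s ⊑ u_E. Then s − u_A↾|s| is a prefix of d, so p_A forces i ∈ S_A.
- If i = (1,s), the second statement gives s ⊑ u_A. Then u_E↾|s| − s is a prefix of d, so p_E forces i ∉ S_E.

Both cases are contradictory.

Now extend the condition of the player to move so that it decides the move of σ and secures the resulting history h′. This may lengthen that player's sequence by some number ℓ. Restore equal lengths by ℓ pushes, with entries ω+ℓ−1, …, ω for Eve and 0 for Adam.

The other condition forces h′ to be consistent with its strategy, since the move was not its player's. Extend it to secure h′. Restore equal lengths in the same way, now using finite entries for Eve. ∎

**Lemma 7 (Raising the index).** *Let ξ ≤ θ. A configuration c whose Eve top is at least κ_{ξ+1} has a continuation whose history has a new prefix in D_ξ.*

*Proof.* We use induction on ξ. If ξ > 0, list the ordinals below ξ as η₀, η₁, …, each infinitely often. *Round k* passes from a configuration with Eve top at least κ_ξ to a continuation with a new prefix in D_{η_k}. The induction hypothesis permits this. If ξ = 0, each round applies Lemma 6.

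We build an infinite sequence of continuations of c that includes all rounds. Let π be the union of their histories. Then π ∉ H_η for every η < ξ. We arrange that π is won by the player to whom ξ is *not* assigned. It follows that π ∉ H_ξ, so one of the continuations is as required.

**Case: ξ is assigned to Adam.** For a trace t, let O(t) be the set of Adam tops of continuations of c with trace t. Choose γ < ω₁ strictly above all those O(t) that are bounded in ω₁. Thus γ ∈ O(t) implies that O(t) is unbounded.

Let m be the height of c, and push κ_ξ for Eve and γ for Adam. Repeat the following for k = 0, 1, ….

1. Keeping the trace, replace Adam's condition by one whose top exceeds γ. This is possible by the choice of γ.
2. Carry out round k.
3. Pop to m+1, lowering Adam's entry to γ.

After each repetition we have a continuation of c of height m+1, with tops κ_ξ and γ. Eve's conditions are only ever extended, so she wins π by (S2).

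**Case: ξ is assigned to Eve.** Now let O(t) consist of the α < ω₁ such that κ_ξ+α is the Eve top of a continuation of c with trace t. Choose γ as before, and push κ_ξ+γ for Eve and 1 for Adam. Repeat the following.

1. Keeping the trace, replace Eve's condition by one with top κ_ξ+α, where α > γ. Let ℓ be the current height.
2. Carry out round k.
3. Pop to ℓ, lowering Adam's entry from 1 to 0. Then push κ_ξ+γ for Eve and 1 for Adam.

After each repetition we have a continuation of c with tops κ_ξ+γ and 1. Adam's conditions are only ever extended, so he wins π by (S2). ∎

**Theorem 8 (No positive game).** *No positive game defines 𝒰.*

*Proof.* The two trivial conditions and the empty history form a configuration with Eve top κ_{θ+1}. Lemma 7 for ξ = θ contradicts D_θ = ∅. ∎

## 4 The Counterexample

### 4.1 Defining the Property in Arithmetic

We write arithmetical formulas using only ¬, ∧ and ∃. Terms are built from 0 and suc, and addition and multiplication are ternary relations.

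Apply Kleene's normal form theorem, which is provable in ACA₀ (Simpson 2009, V.1.4), to the four conditions of Lemma 3. They take the form ∃f ∀m τ_e(S, f↾m), where e = 1, …, 4 and τ_e is arithmetical. Let Wf_e be the least fixed point of

Φ_e(Y,s) = ¬( τ_e(S,s) ∧ ∃s′ ( child(s,s′) ∧ ¬Y(s′) ) ).

Let Ψ(S) be the Boolean combination from Lemma 3, with ¬Wf_e(⟨⟩) in place of the e-th condition.

Let PA⁺ be classical arithmetic with two free predicates S and S′, and with the predicates Wf_e for each of them. It has their closure axioms and induction schemes. All induction schemes range over the full language.

**Lemma 9.** *Ψ defines 𝒰, and PA⁺ proves that S ⊆ S′ and Ψ(S) imply Ψ(S′).*

*Proof.* The definable sets of any model of PA⁺ form a model of ACA₀. There, ¬Wf_e(⟨⟩) is equivalent to the e-th condition. Indeed, if ¬Wf_e(⟨⟩), closure lets us repeatedly choose the least child outside Wf_e, producing a witness f. Conversely, given f, the set of sequences that are not prefixes of f is closed under Φ_e, so it contains Wf_e.

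Lemma 3 and the completeness theorem give the second assertion. The same argument with all subsets of ℕ gives the first. ∎

**Corollary 10 (Failure of Lyndon's theorem).** *Over ℕ, the monotone sentence Ψ(S) is not equivalent to any sentence of classical least fixed-point logic in which S occurs only positively. This remains so with arbitrary fixed relations on ℕ as parameters.*

*Proof.* The usual evaluation game of such a sentence is a positive game, since parity conditions are Δ⁰₃. Apply Theorem 8. ∎

For a type A, let ψ^A be the type obtained from ψ by reading ∧ as ×, ∃ as Σ, and ¬χ as χ^A → A. The free predicates are read as given type families, and Wf_e as μY.Λs.Φ_e(Y,s)^A. Addition and multiplication are read as their usual indexed recursive types. For example, addition is

μY.Λa,b,c. (b=0 × a=c) + Σb′.Σc′. b=suc b′ × c=suc c′ × Y a b′ c′.

All these binders are positive.

**Lemma 11.** *If PA⁺ proves ψ, then (¬¬ψ)^A is inhabited.*

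*Proof.* Kolmogorov's translation takes classical proofs to proofs in minimal logic. On formulas built with ¬, ∧ and ∃, it is minimally equivalent to double negation, by induction on the formula. It therefore suffices to inhabit the double negations of the axioms.

The axioms for equality and successor follow by equality elimination. Those for addition and multiplication follow by folding, unfolding and induction. Numerical induction for χ is induction with motive ¬¬χ. Closure of Wf_e is `in`.

For Wf_e-induction on χ, use `rec` with motive ¬¬χ. Its hypothesis Y ⊆ ¬¬χ gives ¬χ ⊆ ¬Y, and hence Φ_e(Y,s) → Φ_e(χ,s). The assumed closure of χ finishes the step. ∎

### 4.2 The Operator

We need closed types that behave as independent propositions. Kleene and Post (1954) give an arithmetical set B whose columns B_k, for k ∈ ℕ³, are recursively independent. That is, no column is computable from the join of the others.

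Let ⊥ be the type 0 = suc 0. Choose formulas beginning with ¬ that define B and its complement, and let β and β′ be their translations with A = ⊥. Put

α(k) = (x); 1 → β(k,x) + β′(k,x).

We abbreviate V_n = α(0,n,0), A_n = α(1,n,0) and Q_{n,i} = α(2,n,i).

**Definition 12.** For a type variable X with one index, let

All(X,n) = ( V_{n+1} × (X (n+1) → A_{n+1}) ) → A_{n+1},

In(X,n,i) = ( Q_{n,i} × (All(X,n) → V_{n+1}) ) → V_{n+1},

F(X) = Λn. (¬¬Ψ)^{A_n}, with S(i) read as In(X,n,i).

The only free variable of F is X, and all binders inside F are positive. However, X itself has negative occurrences, so μF is not positive.

**Lemma 13 (Monotonicity witness).** *For type variables X and Y, the type (X ⊆ Y) → (F(X) ⊆ F(Y)) is inhabited.*

*Proof.* The variable X occurs positively in In, so X ⊆ Y gives In(X,n,i) → In(Y,n,i). By Lemmas 9 and 11, the A_n-translation of

¬( ¬∃i (S(i) ∧ ¬S′(i)) ∧ Ψ(S) ∧ ¬Ψ(S′) )

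is inhabited. Read S and S′ as In(X,n,·) and In(Y,n,·). The first conjunct is then inhabited, so we obtain ¬Ψ(S′) → ¬Ψ(S). Contraposition gives the result. ∎

## 5 Undefinability Proof

We interpret Tores by realizability over Kripke frames. In this interpretation μF describes an ordinary least fixed point, and every closed positive type is described by a game.

### 5.1 Interpretation of Types

A *model* is a poset W with a monotone map At : W → 𝒫(ℕ³). We regard each k ∈ ℕ³ as an atom, and use the same name for k and α(k). Write e·a for the result of machine e on input a with oracle B. This computation *converges at w* if it halts and consults only columns in At(w).

A type of kind ∗ denotes a function from ℕ to upsets of W. We write e ⊩_w T if w belongs to the value at e. Higher kinds are interpreted by function spaces. Ordered pointwise, all kinds denote complete lattices.

**Definition 14 (Interpretation of types).**

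- The unit type and true equations are realized by 0 at all worlds. False equations have no realizers.
- Products, sums and Σ-types are realized by coded pairs, as usual.
- We have e ⊩_w (ū); T→T′ if, whenever w′ ≥ w and a ⊩_{w′} T[n̄/ū], the computation e·⟨n̄,a⟩ converges at w′ to some b ⊩_{w′} T′[n̄/ū].
- Variables, index abstraction and application are interpreted through environments. Stratified types are interpreted by primitive recursion.
- If the body of a binder denotes the operator Φ, its recursive and corecursive types denote

  μΦ = ⋀ { 𝒞 : Φ(𝒳) ≤ 𝒞 for all 𝒳 ≤ 𝒞 },

  νΦ = ⋁ { 𝒞 : 𝒞 ≤ out(Φ(𝒳)) for all 𝒳 ≥ 𝒞 }.

  Here e realizes out(𝒜) at w if e·0 converges at w to a realizer of 𝒜 at w.

The last clause is that of Jacob-Rao et al. (2018), transferred to these lattices. It gives Φ(μΦ) ≤ μΦ and νΦ ≤ out(Φ(νΦ)). For monotone Φ it gives the least fixed point of Φ and the greatest fixed point of out∘Φ.

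**Lemma 15 (Soundness).** *For each typed term there is a machine with the following property, in every model and under every valuation of the type variables. Given values for the index variables, and realizers of the context at w, it converges at w to a realizer of the term's type at w.*

The proof is in the appendix.

### 5.2 Supports

The *support* of a type is the upset of worlds where it has a realizer. Supports of families are taken pointwise. By Lemma 15, provably equivalent closed types have the same support in every model.

Call a type *plain* if it is built from type variables, equations and the α(k) by ×, +, Σ, μ, index abstraction and application, and the operations T→⊥ and T→α(k). The operator F is plain.

The *Kripke reading* |T| of a plain type is its ordinary interpretation by upsets. It reads α(k) as {w : k ∈ At(w)} and μ as the least fixed point. It is defined when the operator under each μ has a monotone reading, as is always the case for positive binders.

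**Lemma 16 (Supports of plain types).** *When defined, the Kripke reading of a plain type is its support. Here free variables are read as the supports of their values.*

*Proof.* Assume for the moment:

(†) The support of α(k) is {w : k ∈ At(w)}, and a single number q_k realizes α(k) throughout this set.

We use induction on the type. Products, sums, equations, Σ-types and T→⊥ are immediate. If T→α(k) is realized at w, then every world above w in the support of T is in that of α(k). Conversely, if this inclusion holds, the constant function q_k is a realizer.

For μ, let Φ be the operator and Φ₀ its Kripke reading, with least fixed point L. By induction, supp(Φ𝒳) = Φ₀(supp 𝒳). Since Φ(μΦ) ≤ μΦ, the support of μΦ contains L.

Let L̂ be the family realized by every number at the worlds of L, and nowhere else. If 𝒳 ≤ L̂, then supp(Φ𝒳) ⊆ Φ₀(L) ⊆ L, so Φ𝒳 ≤ L̂. Hence μΦ ≤ L̂, which gives the reverse inclusion.

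It remains to prove (†). The induction does not use (†) for β and β′. Their supports are therefore W or ∅, according to their truth. As negations, they are realized by 0 when true.

Let q_k query column k at x and return the corresponding injection of 0. It realizes α(k) wherever k ∈ At(w). A realizer at any other world would compute B_k from the other columns, which is impossible. ∎

Apply Lemmas 13 and 15 to families of the form L̂, whose inclusions are realized by the identity. With Lemma 16, this shows that |F| is monotone in every model. From now on, L denotes its least fixed point. By Lemma 16, **the support of (μF) n is L(n)**.

Kripke readings commute with restriction to an upset of a model. The same is true of L, by induction on its ordinal stages. We call this property *locality*.

### 5.3 Games for Positive Types

An *infinitary formula* is a countable well-founded tree built from atoms, variables, implication, countable conjunction and disjunction, and fixed-point binders. A binder selects one component of the least or greatest solution of a countable system z_j = φ_j. Each z_j must occur under an even number of antecedents below its binder. Formulas are interpreted by upsets.

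**Lemma 17.** *For each closed positive type T of kind ∗, there is a closed infinitary formula that defines the support of T in every model.*

*Proof.* We define formulas [e ⊩ T] along the unfolding of T. A halting computation consults finitely many columns. So "e·a converges to b" is expressed by a finite conjunction of atoms or by falsity. Call this formula conv(e,a,b).

The clause for function types is

⋀_{n̄,a} ( [a ⊩ T[n̄/ū]] → ⋁_b ( conv(e,⟨n̄,a⟩,b) ∧ [b ⊩ T′[n̄/ū]] ) ).

The other first-order clauses, and out, are expressed in the same way. A (co)recursive type becomes a system with variables z_{n̄,e}. Definition 1 makes this system positive, so its solution agrees with Definition 14. Finally, take the disjunction over e. ∎

Fix a closed infinitary formula φ. Its *evaluation game* has positions (ψ,w), where ψ is a node of φ. The *verifier* of ψ is Eve if ψ lies under an even number of antecedents, and Adam otherwise. The other player is the *refuter*.

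- At an atom k, the verifier wins exactly when k ∈ At(w).
- At a disjunction the verifier chooses a component, and at a conjunction the refuter does. A player with no choice loses.
- At an implication the refuter chooses w′ ≥ w, reaching an intermediate position (ψ,w′)\*. The verifier then chooses the antecedent or the consequent, at w′.
- A binder passes to its selected component. A variable z_j passes to φ_j, and we say that its binder is *regenerated*.

Every infinite play has an outermost binder that is regenerated infinitely often. To see this, regard a regeneration as passing through the binder. By well-foundedness, there is a deepest node whose subtree the play eventually never leaves. The play must return to this node infinitely often, so it is the required binder. The verifier of this binder wins exactly when it is a ν.

Each player's winning set is Σ⁰₃. It says that, for some binder favourable to that player, the binder is regenerated infinitely often and its finitely many ancestors only finitely often. The winning condition is thus Δ⁰₃. It is also independent of finite prefixes. By Borel determinacy, every position has a winner.

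Eve wins (φ,w) exactly when w satisfies φ. The usual induction on formulas proves this, with free variables treated as atoms. At a true instance of a least fixed point, the verifier plays for the body with the variables interpreted by earlier stages. She restarts at each regeneration, which lowers the stage. At a false instance, the refuter plays with the variables interpreted by the fixed point. He restarts at each regeneration, and wins if there are infinitely many. Greatest fixed points are dual.

Say that an implication ψ is *refuted at w′* if its refuter wins (ψ,w′)\*. This depends only on the worlds at or above w′.

**Lemma 18.** *The winners of the positions at w are determined by At(w) and the set of implications refuted at worlds strictly above w.*

*Proof.* A play leaves w only through the refuter's choice at an implication. Replace all such choices by one immediately winning move, available exactly when the implication is refuted strictly above w. Prefix independence and determinacy show that the winners are unchanged. The resulting game depends only on the stated data. ∎

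### 5.4 Proof

Suppose that a closed infinitary formula φ defines L(0) in every model. We construct a positive game for 𝒰.

We use worlds v_n and a_{n,i}, for n ∈ ℕ and i ∈ I, with atoms

At(v_n) = { V_m : m ≤ n } ∪ { A_m, Q_{m,j} : m < n, j ∈ I },

At(a_{n,i}) = At(v_n) ∪ { A_n, Q_{n,i} }.

Call a model *n-full* if each of its worlds belongs to L(n) and has all the atoms of v_n. For each implication of φ that is refuted in some n-full model, choose one such model. Let R_n be their disjoint union. By locality, R_n is n-full. Every implication refuted in any n-full model is refuted in R_n.

For S ⊆ I, let W_S consist of the worlds v_n and a_{n,i}, together with disjoint copies of R₁, R₂, …. Its order is generated by the orders on the R_n and the following relations:

- v_n < v_{n+1} and v_n < a_{n,i};
- a_{n,i} < w for every w ∈ R_{n+1};
- a_{n,i} < v_{n+1} if i ∉ S.

The map At is monotone. The set of worlds above v_n does not depend on S. Neither does the model above any world of an R_n.

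**Lemma 19 (The fixed point tests 𝒰).** *In W_S, if S ∈ 𝒰 then v_n ∈ L(n) for all n. If S ∉ 𝒰 then v₀ ∉ L(0).*

*Proof.* Let Y be a family of upsets. The atom A_n fails at v_n and holds strictly above it. So T→A_n holds at v_n exactly when T fails there. Consequently, A_n-translations are evaluated classically at v_n. For the predicates Wf_e this follows by induction on their stages.

The only world above v_n satisfying Q_{n,i} but not V_{n+1} is a_{n,i}. All worlds strictly above a_{n,i} satisfy V_{n+1}. Hence In(Y,n,i) holds at v_n exactly when All(Y,n) holds at a_{n,i}. By Lemma 9,

v_n ∈ |F|(Y)(n) if and only if { i : a_{n,i} satisfies All(Y,n) } ∈ 𝒰.  (1)

Suppose S ∈ 𝒰, and take Y = L. For i ∈ S, the worlds strictly above a_{n,i} are those of R_{n+1}, which lie in L(n+1). So All(L,n) holds at a_{n,i}. The set in (1) contains S, and therefore v_n ∈ L(n).

Suppose S ∉ 𝒰, and take Y(n) = { w : w ≰ v_n }. For i ∉ S, the world v_{n+1} lies above a_{n,i}. It satisfies V_{n+1} and Y(n+1)→A_{n+1}, but not A_{n+1}. So All(Y,n) fails at a_{n,i}. The set in (1) is contained in S, and therefore v_n ∉ |F|(Y)(n).

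Since |F|(Y)(n) is an upset, it is contained in Y(n). This holds for all n, so L ⊆ Y and v₀ ∉ L(0). ∎

The next lemma is the reason for including the models R_n. When S ∈ 𝒰, they hide from φ whether a given i belongs to S.

**Lemma 20 (Erasure).** *If i ∈ S or S ∈ 𝒰, then each position at a_{n,i} has the same winner in W_S as in W_I.*

*Proof.* If i ∈ S, the two models agree above a_{n,i}. Otherwise S ∈ 𝒰, and the additional worlds above a_{n,i} are those at or above v_{n+1}. By Lemma 19 and locality, they form an (n+1)-full model. Every implication refuted there is already refuted in R_{n+1}. Apply Lemma 18. ∎

Define G from the evaluation game at (φ,v₀) in W_∅, with two changes.

1. Replace each move into an R_n by a move to a leaf ⊤ or ⊥, according to the winner of the position reached. Identify duplicate moves.
2. On reaching a position at a_{n,i}, end with ⊥ if Eve loses that position in W_I. Otherwise, let Eve choose between ending at a leaf labelled i and continuing as in W_∅.

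There are countably many positions, and infinite plays keep their Δ⁰₃ winning condition. The construction does not depend on S. So G is a positive game.

**If S ∈ 𝒰, Eve wins G(S).** By Lemma 19 she has a winning strategy at (φ,v₀) in W_S. She follows it, and chooses the leaf i as soon as the play reaches some a_{n,i} with i ∈ S. Until then, the available moves in W_S and W_∅ are the same. Every position reached is winning for her in W_S. By Lemma 20, the second change never ends the play with ⊥. Every other outcome is won by her strategy or by her choice of leaf.

**If S ∉ 𝒰, Adam wins G(S).** He follows his winning strategy in W_S. If the play reaches some a_{n,i} with i ∈ S, Eve loses that position in W_S. By Lemma 20 she also loses it in W_I, so the play ends with ⊥. At an a_{n,i} with i ∉ S, she loses by choosing the leaf i. In all remaining cases the play follows his winning strategy in W_S.

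Thus G defines 𝒰, contradicting Theorem 8. No closed infinitary formula defines L(0) in every model. We can now state the main theorem.

**Theorem 21 (No positive equivalent).** *In Tores over natural number indices, the operator F of Definition 12 has only positive binders and is provably monotone. The closed type (μF) 0 is not provably equivalent to any closed positive type.*

*Proof.* Monotonicity is Lemma 13. By Lemmas 15 and 16, a provably equivalent type would have support L(0) in every model. If it were positive, Lemma 17 would give a closed infinitary formula defining L(0). We have just shown that none exists. ∎

**Corollary 22 (No positive encoding).** *There is no closed positive family M such that F(M) ⊆ M and (F(Y) ⊆ Y) → (M ⊆ Y) are both inhabited, where Y is a type variable. In particular, no closed positive family satisfies the folding and recursion rules of μF.*

*Proof.* Substituting μF for Y gives M ⊆ μF. Lemma 13 and `rec` turn F(M) ⊆ M into μF ⊆ M. This contradicts Theorem 21. If M satisfied Mendler's recursion rule, Lemma 13 would give it the stated induction principle. ∎

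## 6 Related Work

Mendler (1991) introduced the recursion scheme used here. Matthes (1998) studied inductive types equipped with monotonicity witnesses, and their embeddings in polymorphic calculi. Jenkins and Stump (2020) derive monotone recursive types in Cedille. These constructions use impredicative quantification. Corollary 22 shows that first-order quantifiers, positive fixed points and stratification together cannot replace it.

Stratified definitions are studied in proof theory by Tiu (2012) and by Baelde and Nadathur (2012). Ferrarini, Vazou and Kavvos (2027) give a realizability model for positive and stratified refinement types. Curzi and Das (2023) show that positive fixed-point types represent exactly the provably recursive functions of Π¹₂-CA₀. These works concern normalization, consistency and definable functions. Our question concerns definable types.

The closest results on definability are the theorems of Gurevich and Shelah (1986) and Kreutzer (2004). Dawar, Grädel and Kreutzer (2004) separate inflationary from least fixed points in modal logic, using operators that are not monotone. For monotone operators there is no such separation, by the Lyndon theorem for the modal μ-calculus of D'Agostino and Hollenberg (2000). Our operator is provably monotone, so its least fixed point is canonical.

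Lyndon's theorem fails on finite structures (Ajtai and Gurevich 1987; Kuperberg 2022), and Razborov (1985) separated monotone from general circuit complexity. These finite lower bounds do not give Corollary 10, since arithmetic can quantify over all finite sets. On Cantor space, Dyck's theorem states that monotone Borel sets have positive Borel definitions (Kechris 1995, §28; Gregoriades 2017). Theorem 8 shows that, for Boolean combinations of analytic sets, even positive Δ⁰₃ games do not suffice.

Several ingredients are borrowed. Playing a true input against a false one is the viewpoint of Karchmer and Wigderson (1990). Our forcings are variants of the tagged trees of Steel (1978). Certifying plays by ordinal ranks follows Martin (1970), and the evaluation games follow Emerson and Jutla (1991). Using independent oracles to make closed formulas act as Kripke atoms follows the proof of de Jongh's theorem by van Oosten (1991). To our knowledge, the lower bound of Section 3 and the erasure reduction of Section 5.4 are new.

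## 7 Conclusion and Future Work

A positivity condition would reduce the expressive power of Tores over natural number indices. It would exclude a closed type that no positive type can replace, even with the help of stratification. This already happens for an operator with a monotonicity witness.

Our result is about definability, and it leaves two questions open. The first is conservativity: does every positive type inhabited in Tores have an inhabitant that uses only positive types? The second concerns the inner fixed points Wf_e in F. We do not know whether a counterexample exists whose only inner recursive types are those for addition and multiplication.

## A Appendix

**Proof of Lemma 15.** The interpretation commutes with substitution, by induction on types. We proceed by induction on the typing derivation. The first-order rules are realized as in Kleene realizability, and induction is realized by primitive recursion.

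For equality elimination, a realizer of the equation shows that the index environment is a unifier. It therefore factors through the most general unifier, and matching computes the factor. If unification fails, the equation has no realizer.

Folding and unfolding of stratified types are realized by the identity. So is `in`, since Φ(μΦ) ≤ μΦ. The rule `out` is realized by application to 0.

For the two remaining rules, let e be the machine for the premise. Fix a world w and an input g, consisting of index values and realizers of the context at w.

**Case `rec`.** The recursion theorem gives c, computably in g, with

c·⟨n̄,a⟩ ≃ (e·⟨g,c⟩)·⟨n̄,a⟩.

Let 𝒞(n̄)(a) consist of the worlds w′ with the following property: at every world above both w and w′, the computation c·⟨n̄,a⟩ converges to a realizer of T n̄. Then 𝒳 ≤ 𝒞 holds exactly when c realizes 𝒳 ⊆ T at w.

If 𝒳 ≤ 𝒞, the induction hypothesis, with X interpreted as 𝒳, shows that e·⟨g,c⟩ converges at w to a realizer of Φ(𝒳) ⊆ T. So c also realizes this type at w, and Φ(𝒳) ≤ 𝒞. Hence μΦ ≤ 𝒞, as required.

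**Case `corec`.** The recursion theorem gives c, computably in g, such that c·⟨n̄,a⟩ returns a number d_{n̄,a} without using the oracle, and

d_{n̄,a}·0 ≃ (e·⟨g,c⟩)·⟨n̄,a⟩.

Let 𝒞(n̄)(b) consist of the worlds w′ ≥ w such that b = d_{n̄,a} for some a ⊩_{w′} T n̄. Then 𝒞 ≤ 𝒳 holds exactly when c realizes T ⊆ 𝒳 at w.

If 𝒞 ≤ 𝒳, the induction hypothesis gives 𝒞 ≤ out(Φ(𝒳)). Hence 𝒞 ≤ νΦ, so c realizes T ⊆ νΦ at w. ∎
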